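# Global Convergence of Adversarial Neural Estimation of Structural Equation Models: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao et al. estimate structural equation models (SEMs) through a min-max game between two ReLU neural networks (NNs), and prove that stochastic gradient descent-ascent converges globally for wide 2-layer and multi-layer NNs. We give a short, self-contained proof of both parts of their theorem. One Taylor expansion replaces the linearized game and the analysis of biased online learning. A sign symmetry and a rank bound replace the perturbation theory of deep NNs that the original proof imports. We recover the original rates with explicit dependence on all parameters. Some of the originally printed prefactors need correction, as we show by counterexamples.

## 1 Introduction

Many structural models, instrumental variable regression among them, lead to an equation $Af=b$ in which $A$ is a conditional expectation operator. Liao et al. [1] solve it by training two NNs of width $m$ against each other for $T$ steps. With a tuned stepsize, their main result [1, Theorem 4.1] bounds the suboptimality by $\tilde O(T^{-1/2}+m^{-1/4})$ for 2-layer NNs and by $\tilde O(T^{-1/2}+m^{-1/6})$ for multi-layer NNs.

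Their proof builds a second game from linearized NNs, compares the values and gradients of the two games, and bounds each player's regret under biased gradients. The hardest estimates, those for deep NNs, are quoted from [2, 3, 4].

We simplify this in three ways. **First**, we expand each NN at its current weights, so that the standard saddle-point argument applies directly to the actual iterates. **Second**, we prove the deep estimates from scratch using two observations: switching a fixed set of ReLU gates does not change the law of the norm of a propagated vector, and it changes the Jacobian by a matrix of low rank. **Finally**, we work with moments, so the deep estimates are needed only at one fixed input.

The bounds printed in [1] are false if their constants are read as independent of the search radius and the penalty level. One logarithm and one normalization also need repair. Section 4 gives the exact comparison.

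### 1.1 Related work

**Neural networks in structural equation models.** Besides [1], Wai et al. [5] analyze a similar 2-layer game for policy evaluation, and Zhu et al. [6] study the mean-field regime. Neither covers multi-layer NNs. Our optimization argument is that of Nemirovski et al. [7]. The idea of using approximate convexity at the current iterate appears, for minimization, in Cao and Gu [8] and Gao et al. [3].

**Overparametrized NNs.** Our 2-layer estimate refines the small-ball argument of Cai et al. [4]. The closest work on deep NNs is that of Allen-Zhu, Li and Song [2]; see also [9] and the recent extension [10]. From [2] we borrow the splitting of coordinates into blocks, the counting of switched gates, and the use of fractional gates. Union bounds over sparse patterns also occur in [2, 9]. The sign symmetry for unperturbed gates is known; see Hanin and Nica [11]. We have not seen its extension to switched gates, or the rank argument, used for this purpose.

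### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and treat a collection of weights as one vector. For a random vector, $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The notation $\lesssim$ hides a factor depending only on the constants $C_0,b_0,c_0$ in the assumptions.

We use textbook concentration inequalities and nets [12], and two further published facts.

**(F1)** [13, Theorem 4.12]. For independent uniform signs $v_j$, a bounded set $\mathcal T\subset\mathbb R^m$, and $\sigma(y)=\max\{y,0\}$,
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_j v_j\sigma(t_j)\Big|^4\le16\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_j v_jt_j\Big|^4.$$

**(F2)** For martingale differences $\xi_t$ in a Euclidean space and $p\ge2$,
$$\Big\|\sum_t\xi_t\Big\|_p^2\le(p-1)\sum_t\|\xi_t\|_p^2.$$
The scalar case is [14, (4.5)]. The vector case follows by applying it to $\langle\gamma,\xi_t\rangle$, with $\gamma$ an independent standard Gaussian vector.

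## 2 Adversarial SEM

Let $X=(X_1,X_2)\in\mathbb R^d\times\mathbb R^d$ and $Af=\mathbb E[f(X_1)\mid X_2]$. Given $b\in L^2(X_2)$ and $\alpha>0$, put $a=\max\{\alpha,1\}$. The regularized loss is
$$L(f)=\tfrac12\|Af-b\|_{L^2(X_2)}^2+\tfrac\alpha2\|f\|_{L^2(X_1)}^2.$$
The payoff of the game is $\phi(f,u)=\mathbb E F$, where
$$F=\big(f(X_1)-b(X_2)\big)u(X_2)+\tfrac\alpha2f(X_1)^2-\tfrac12u(X_2)^2.$$
It is convex in $f$ and concave in $u$. Completing the square gives
$$\phi(f,u)=L(f)-\tfrac12\|Af-b-u\|^2_{L^2(X_2)}.\tag{1}$$
The proof is unchanged if $b(X_2)$ in $F$ is replaced by a bounded observation with conditional mean $b(X_2)$.

## 3 Neural network parametrization

### 3.1 The networks

Both players use the class $\mathcal F=\{N(W;\cdot):W\in S\}$. The convex set $S$ lies within distance $R$ of the random initial weights $W(0)$. Only $W$ is trained.

**2-layer NNs.** Here $R=B$ and
$$N(W;x)=m^{-1/2}\sum_{j=1}^mv_j\sigma(W_j^\top x),\qquad S=\{W:\|W-W(0)\|\le B\}.$$

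**Assumption 1.** The $v_j$ are uniform signs and $W_j(0)\sim\mathcal N(0,I_d/d)$, all independent.

**Multi-layer NNs.** Here $R=\sqrt H B$ and
$$x_0=m^{-1/2}Ux,\qquad x_h=m^{-1/2}\sigma(W^{(h)}x_{h-1}),\qquad N(W;x)=v^\top x_H,$$
$$S=\{W:\|W^{(h)}-W^{(h)}(0)\|_F\le B\text{ for }1\le h\le H\}.$$

**Assumption 2.** The entries of $U\in\mathbb R^{m\times d}$ and $W^{(h)}(0)\in\mathbb R^{m\times m}$ are $\mathcal N(0,2)$, and those of $v$ are $\mathcal N(0,1)$, all independent. Moreover, $B\le C_0m^{1/2}H^{-6}\log^{-3}m$.

This is the network of [3], on which [1] relies. The factor $m^{-1/2}$ in $x_0$ is omitted in [1], and the theorem fails without it (Appendix C).

We take $B\ge1$. For a smaller radius, everything holds with $B$ replaced by $1$ in the estimates and in Assumption 2.

### 3.2 Algorithm

Let $f=N(\theta;\cdot)$, $u=N(\omega;\cdot)$ and $z=(\theta,\omega)$. Starting at $z_1=(W(0),W(0))$, use independent samples $X^t$ to compute
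$$z_{t+1}=\Pi_{S\times S}(z_t-\eta g_t),\qquad g_t=(\nabla_\theta F,-\nabla_\omega F)(z_t;X^t),\tag{2}$$
where $\Pi$ is the Euclidean projection. Write $f_t,u_t$ for the networks at step $t$. The output is $\bar f_T=\frac1T\sum_{t=1}^Tf_t$.

Gradients are taken in the weights, with $\sigma'(0)=0$. Along a segment of weights, every pre-activation is continuous and piecewise polynomial. The chain rule therefore holds at all but finitely many points, and
$$N(W';x)-N(W;x)=\int_0^1\big\langle\nabla N(W+s(W'-W);x),\,W'-W\big\rangle\,ds.\tag{3}$$

## 4 Main results

The suboptimality is $E(f)=L(f)-\min_{\mathcal F}L$. The remaining assumptions are those of [1].

**Assumption 3.** Almost surely, $\|X_1\|,\|X_2\|\le1$ and $|b(X_2)|\le b_0$.

**Assumption 4.** For all unit vectors $w$, all $\zeta>0$ and $i=1,2$, we have $\mathbb P(|w^\top X_i|\le\zeta)\le c_0\zeta$.

**Assumption 5.** The event $\mathcal C=\{Af-b\in\mathcal F\text{ for all }f\in\mathcal F\}$ has probability at least $1-\pi$ over the initialization.

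In [1], $\mathcal C$ is assumed to hold "with high probability", and its complement is neglected. We keep $\pi$ explicit. Its contribution is absorbed by the other terms when $\pi=e^{-\Omega(\log^2m)}$.

**Theorem 4.1 (Global convergence).** *Let $\eta>0$, $T\ge1$ and $0<\delta\le1/2$, and let $m$ exceed a constant depending only on $C_0$.*

*1. (2-layer NNs) Under Assumptions 1, 3, 4 and 5, with probability at least $1-\delta$ over the data,*
$$\mathbb E_{\rm init}E(\bar f_T)\lesssim a^2B^2\eta+\frac{B^2}{T\eta}+\frac{aB^2\log^{1/2}(1/\delta)}{T^{1/2}}+\frac{aB^{5/2}}{m^{1/4}}+aB^2\pi^{1/2}.\tag{4}$$

*2. (Multi-layer NNs) Put $p=\min\{\max\{2,\log(1/\delta)\},\log^2m\}$ and $\mu=HB+\sqrt p$. Under Assumptions 2, 3 and 5, with probability at least $1-\delta-e^{-\log^2m}-\pi$ over the data and the initialization,*
$$E(\bar f_T)\lesssim a^2H\mu^2\eta+\frac{HB^2}{T\eta}+\frac{aHB\mu\,p^{1/2}}{T^{1/2}}+\frac{aH^{5/2}B^{4/3}\mu\log^{1/2}m}{m^{1/6}}.\tag{5}$$

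**Comparison with [1].** The bounds printed there are, respectively,
$$O\Big(aB\eta+\frac B{T\eta}+\frac{aB^{3/2}\log^{1/2}(1/\delta)}{T^{1/2}}+\frac{aB^{5/2}}{m^{1/4}}\Big),\tag{6}$$
$$O\Big(aH^4B^{4/3}\eta\log m+\frac{H^{1/2}B}{T\eta}+\frac{aH^5B^2\log m\,\log^{1/2}(1/\delta)}{T^{1/2}}+\frac{aH^6B^3\log^{3/2}m}{m^{1/6}}\Big).\tag{7}$$

Fix $B$, $H$ and an upper bound on $\alpha$. Then (4) gives (6). Since $\mu\le2HB\log m$, the bound (5) gives (7) whenever $\delta\ge m^{-O(1)}$, and for every $\delta$ when $\eta=O(T^{-1/2})$. In the remaining regime, $\eta\log m$ becomes $\eta p\le\eta\log^2m$. All of this is uniform as $\alpha\to0$. Our width terms are no larger than the printed ones even when $a$, $B$ and $H$ vary.

Our optimization terms carry larger powers of $B$ and $a$. The discrepancy comes from [1, Lemma C.2], where the radius and the gradient bound should be squared. Appendix C shows that neither (6) nor (7) holds uniformly in $B$, or uniformly in large $\alpha$, and that (7) can fail in the remaining regime of $\delta$. We do not claim that every exponent in (4) and (5) is optimal.

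## 5 Proof of the main theorem

The theorem follows from three lemmas, proved in Appendix A.

### 5.1 Local linearization of NNs

Define
$$G(x)=\sup_{W\in S}\|\nabla N(W;x)\|,\qquad\varepsilon(x)=\sup_{W\in S}\|\nabla N(W;x)-\nabla N(W(0);x)\|,$$
$$r(W,W';x)=N(W';x)-N(W;x)-\langle\nabla N(W;x),W'-W\rangle,$$
and $N_0=\sup_{\|x\|\le1}|N(W(0);x)|$. By (3), for $W,W'\in S$,
$$|N(W;x)|\le|N(W(0);x)|+RG(x),\qquad|r(W,W';x)|\le4R\varepsilon(x).\tag{8}$$
In the next two lemmas, moments are over the initialization.

**Lemma 5.1 (2-layer).** *Under Assumptions 1, 3 and 4, we have $G\le1$ on the unit ball and $\|N_0\|_4\le3$. If $d\ge2$, then for $i=1,2$,*
$$\Big\|\sup_{W,W'\in S}\mathbb E_X|r(W,W';X_i)|\Big\|_2\lesssim B^{3/2}m^{-1/4}.$$

**Lemma 5.2 (Multi-layer).** *Under Assumption 2, for large $m$, each fixed $\|x\|\le1$ and $2\le q\le4\log^2m$,*
$$\|N(W(0);x)\|_q\lesssim\sqrt q,\qquad\|G(x)\|_q\lesssim\sqrt H,\qquad\|\varepsilon(x)\|_q\lesssim H^2B^{1/3}m^{-1/6}\log^{1/2}m.$$

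### 5.2 Convergence analysis

Put
$$M(X)=a\Big(b_0+\sum_{i=1}^2\sup_{W\in S}|N(W;X_i)|\Big),\qquad K(X)=M(X)\big(G(X_1)+G(X_2)\big),$$
$$\kappa=\max_{i=1,2}\ \sup_{W,W'\in S}\mathbb E_X\big[M(X)\,|r(W,W';X_i)|\big],\qquad E_+=\max\{E(\bar f_T),0\}.$$

**Lemma 5.3 (Primal error).** *Fix an initialization in $\mathcal C$. For $p\ge2$, with moments over the data,*
$$\|E_+\|_p\le\frac\eta2\|K\|_{2p}^2+\frac{R^2}{T\eta}+6R\|K\|_p\sqrt{\frac pT}+2\kappa.$$

**Proof of Theorem 4.1, 2-layer NNs.** Let $d\ge2$. Scalar inputs are treated in Appendix B.

By (8), $M\le\bar M:=a(b_0+2N_0+2B)$ and $K\le2\bar M$. Lemma 5.1 and Cauchy–Schwarz give $\|\bar M\|_4\lesssim aB$ and $\mathbb E_{\rm init}\kappa\lesssim aB^{5/2}m^{-1/4}$. We always have $E_+\le L(\bar f_T)\le\bar M^2/a$, so initializations outside $\mathcal C$ contribute $O(aB^2\pi^{1/2})$.

Take $p=\max\{2,\log(1/\delta)\}$. Minkowski's inequality gives
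$$\|\mathbb E_{\rm init}E_+\|_{L^p({\rm data})}\le\mathbb E_{\rm init}\|E_+\|_{L^p({\rm data})}.$$
By Lemma 5.3, this is at most a constant times the right side of (4). Markov's inequality, in the form $\mathbb P(Y>e\|Y\|_p)\le e^{-p}$, finishes the proof. ∎

**Proof of Theorem 4.1, multi-layer NNs.** The input is independent of the initialization, so Lemma 5.2 also bounds joint moments at $x=X_i$. By (8), $\|M\|_{4p}\lesssim a\mu$. The inequalities of Hölder and Jensen then give
$$\|K\|_{2p}\lesssim a\mu\sqrt H,\qquad\|\kappa\|_p\lesssim a\mu R\,H^2B^{1/3}m^{-1/6}\log^{1/2}m.$$
Take the $L^p$ norm of Lemma 5.3 over the initialization. This bounds $\|E_+\mathbf 1_{\mathcal C}\|_p$ by a constant times the right side of (5). Apply Markov's inequality, noting that $e^{-p}\le\delta+e^{-\log^2m}$. ∎

## 6 Conclusions

Global convergence of the adversarial estimator rests on the convex-concave structure of the payoff and on moment bounds for the output, gradient and Taylor remainder of the network. For ReLU networks these bounds have elementary proofs, with polynomial dependence on depth and no dependence on the input dimension.

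## Appendix A: Proofs of the lemmas

### A.1 Proof of Lemma 5.1

Each of the $m$ blocks of the gradient has norm at most $m^{-1/2}$, so $G\le1$. The vector $m^{-1/2}\sum_jv_jW_j(0)$ has law $\mathcal N(0,I_d/d)$, so (F1) gives $\mathbb EN_0^4\le48$.

Put $\delta_j=\|W_j-W_j(0)\|+\|W_j'-W_j(0)\|$, so that $\sum_j\delta_j^2\le4B^2$. Neuron $j$ contributes to $r$ only if its gates at $W$ and $W'$ differ. In that case $|W_j(0)^\top x|\le\delta_j$, and its contribution has size $m^{-1/2}|W_j'^\top x|\le m^{-1/2}\delta_j$.

Let $n$ count the neurons with $\|W_j(0)\|\le\tau$. Use Cauchy–Schwarz for these neurons and Assumption 4 for the others:
$$\mathbb E_X|r(W,W';X_i)|\le2B\sqrt{\frac nm}+\frac{4c_0B^2}{\tau\sqrt m}.$$
The right side does not depend on $W$ or $W'$.

Moreover, $\mathbb En\le3m\tau^2$. For $d=2$ this holds because $\|W_j(0)\|^2$ is standard exponential. For $d\ge3$ it follows from $\mathbb E\|W_j(0)\|^{-2}=d/(d-2)$. Take $\tau=B^{1/2}m^{-1/4}$. ∎

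### A.2 Proof of Lemma 5.2

By homogeneity, assume $\|x\|=1$. At initialization write
$$V_h=W^{(h)}(0)/\sqrt m,\qquad y_h=V_hx_{h-1},\qquad D_h=\operatorname{diag}\mathbf 1\{y_h>0\},\qquad x_h=D_hy_h.$$
If $x_{h-1}=0$, define $D_h$ from the signs of the first column of $V_h$ instead. This case does not occur on event (a) below.

With a large absolute constant $C_1$, set
$$\beta=B/\sqrt m,\quad\Lambda=C_1\sqrt H,\quad\rho=18H\Lambda\beta,\quad s=3m\rho^{2/3},\quad\ell=Hs\log m.$$
Assumption 2 and $B\ge1$ give
$$H\lesssim m^{1/12},\qquad\rho=o(1),\qquad s\ge m^{2/3},\qquad\ell\asymp mH^2\beta^{2/3}\log m=o(m/H).\tag{9}$$

Call $\Gamma=(\Gamma_1,\dots,\Gamma_H)$ *admissible* if each $\Gamma_h$ is diagonal, has entries in $[0,1]$, and differs from $D_h$ in at most $s$ entries. For $1\le j\le h\le H$, put
$$Q_{h,j}(\Gamma)=\Gamma_hV_h\Gamma_{h-1}\cdots V_{j+1}\Gamma_j.$$

**Step 1: Sign symmetry.** Fix a deterministic set of neurons in each layer, and obtain $\Gamma$ from $D$ by switching their gates. Condition on the layers before $h$, and let $w$ be a vector determined by them.

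Negating row $i$ of $V_h$ preserves its law and preserves $(V_hw)_i^2$, but almost surely switches entry $i$ of $\Gamma_h$. That entry is therefore a fair coin independent of $(V_hw)_i^2$. Since the rows are independent, conditionally
$$\|\Gamma_hV_hw\|^2\overset d=\|w\|^2\chi,\qquad\chi=\frac2m\sum_{i=1}^m\sigma(\gamma_i)^2,$$
where the $\gamma_i$ are independent standard Gaussians.

Successive layers thus multiply the squared norm by independent copies of $\chi$, whichever gates were switched. We have $\mathbb E\chi=1$, and Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{i=1}^k(\chi_i-1)\Big|>t\Big)\le2e^{-cmt^2/k}\qquad(0<t\le1).\tag{10}$$
Since $\prod_i\chi_i\le\exp\sum_i(\chi_i-1)$, every fixed unit vector $w$ satisfies
$$\mathbb P\big(\|Q_{h,j}(\Gamma)w\|>2\big)\le2e^{-cm/H}.\tag{11}$$

**Step 2: A good event.** With probability at least $1-e^{-\sqrt m}$, the following hold for all layers.

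- **(a)** $\|V_h\|\le3$, $\|v\|\le2\sqrt m$, and $1\le\|x_h\|\le2$, including $h=0$.
- **(b)** At most $2s/3$ entries of $y_h$ have size at most $\tau:=\rho^{2/3}/\sqrt m$.
- **(c)** $\|Q_{h,j}(\Gamma)\|\le\Lambda$ and $\|Q_{h,j}(\Gamma)\|_F\le4\sqrt m$ for all admissible $\Gamma$.
- **(d)** $\|Q_{H,h}(D)^\top v\|\le5\sqrt m$, and $\|(Q_{H,h}(\Gamma)-Q_{H,h}(D))^\top v\|\le8\Lambda\sqrt\ell$ for all admissible $\Gamma$ with entries in $\{0,1\}$.

For (a), standard Gaussian bounds control $V_h$ and $v$ and give $1.9\le\|x_0\|^2\le2.1$. Then apply (10) to each layer with $k=1$ and $t=1/(4H)$. The failure probability is $O(H)e^{-\Omega(m/H^2)}$.

For (b), condition on $x_{h-1}$ with $\|x_{h-1}\|\ge1$. The entries of $y_h$ are independent Gaussians of variance at least $2/m$, so each lies in $[-\tau,\tau]$ with probability at most $\rho^{2/3}=s/(3m)$. By Chernoff's bound, the failure probability is at most $He^{-s/9}$.

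For (c), split the coordinates into $O(H)$ blocks of size at most $cm/(4H)$. The unit sphere of each block has a $\frac12$-net with at most $e^{cm/(2H)}$ points. There are at most $(m+1)^{Hs}\le e^{2\ell}$ choices of switched gates. Take a union bound in (11). By (9), outside probability $e^{-\Omega(m/H)}$, every binary admissible product has norm at most $4$ on each block.

Each column then has norm at most $4$, and Cauchy–Schwarz over the blocks bounds the operator norm by $\Lambda$. Finally, $Q_{h,j}$ is affine in each gate, so every admissible product is a convex combination of binary admissible ones.

For (d), condition on everything except $v$, and assume (c). Gaussian concentration gives, for any fixed matrix $Q$,
$$\mathbb P\big(\|Q^\top v\|>\|Q\|_F+3\sqrt\ell\,\|Q\|\big)\le e^{-4\ell}.$$
The first claim follows because $\Lambda\sqrt\ell=o(\sqrt m)$.

For the second claim, *switching one gate changes a product by a matrix of rank at most one*. Hence $Q_{H,h}(\Gamma)-Q_{H,h}(D)$ has rank at most $Hs\le\ell$. Its operator norm is at most $2\Lambda$, so its Frobenius norm is at most $2\Lambda\sqrt\ell$. A union bound proves (d) outside probability $2He^{-2\ell}$.

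By (9), these failure probabilities sum to at most $e^{-\sqrt m}$.

**Step 3: Perturbing the weights.** Work on the good event and take any $W\in S$. Primes denote quantities computed with $V_h'=W^{(h)}/\sqrt m=V_h+\Delta_h$, where $\|\Delta_h\|\le\beta$. For admissible $\Gamma$, telescoping gives
$$Q'_{h,j}-Q_{h,j}=\sum_{j<i\le h}Q_{h,i}\Delta_iQ'_{i-1,j}.$$
Thus $\Lambda'=\max_{h,j}\|Q'_{h,j}\|$ satisfies $\Lambda'\le\Lambda+H\Lambda\beta\Lambda'$. Since $H\Lambda\beta\le\frac12$,
$$\|Q'_{h,j}(\Gamma)\|\le2\Lambda,\qquad\|Q'_{h,j}(\Gamma)-Q_{h,j}(\Gamma)\|\le2H\Lambda^2\beta.\tag{12}$$

We show by induction that $\|y_h'-y_h\|\le\rho$ and that $D_h'$ differs from $D_h$ in at most $s$ entries. Suppose this holds before layer $h$.

For $j<h$, write $x_j'-x_j=\Gamma_j(y_j'-y_j)$, where $\Gamma_j$ is the difference quotient of $\sigma$ at switched gates and equals $D_j$ elsewhere. Setting $\Gamma_j=D_j$ for $j\ge h$ makes $\Gamma$ admissible. Unrolling the identity $y_j'-y_j=V_j'(x_{j-1}'-x_{j-1})+\Delta_jx_{j-1}$ gives
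$$y_h'-y_h=V_h'\sum_{j<h}Q'_{h-1,j}(\Gamma)\Delta_jx_{j-1}+\Delta_hx_{h-1}.$$
By (a) and (12), this has norm at most $16H\Lambda\beta+2\beta\le\rho$.

A gate can switch only if its pre-activation had size at most $\tau$ or moved by more than $\tau$. By (b), at most $2s/3+\rho^2/\tau^2=s$ gates switch. This completes the induction.

The gradient with respect to $W^{(h)}$ is the rank-one matrix
$$\big(m^{-1/2}Q'_{H,h}(D')^\top v\big)\,(x'_{h-1})^\top.$$
At initialization, both factors have norm $O(1)$ by (a) and (d). The second factor moves by at most $\rho$. Since $D'$ is admissible, (12) and (d) show that the first moves by at most $4H\Lambda^2\beta+8\Lambda\sqrt{\ell/m}$.

Both changes are $O(H^{3/2}\beta^{1/3}\log^{1/2}m)$. Summing squares over the layers and using Assumption 2,
$$\varepsilon(x)\lesssim H^2\beta^{1/3}\log^{1/2}m\lesssim1,\qquad G(x)\lesssim\sqrt H.\tag{13}$$

**Step 4: Moments.** For every initialization, $G(x)$, $\varepsilon(x)/2$ and $\|x_H\|$ are at most
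$$Z=\sqrt H\,\big(1+\|v\|/\sqrt m\big)\,\|x_0\|\prod_{h=1}^H(1+\|V_h\|).$$
The random factors are independent and have $L^{2q}$ norm $O(1)$. By Cauchy–Schwarz and (9),
$$\|Z\mathbf 1_{\rm bad}\|_q\le C^He^{-\sqrt m/(2q)}\le1/m.$$
Hence (13) holds in $L^q$, and $\|x_H\|_q\lesssim1$. Given $x_H$, the output $v^\top x_H$ has law $\mathcal N(0,\|x_H\|^2)$, so its $L^q$ norm is $O(\sqrt q)$. ∎

### A.3 Proof of Lemma 5.3

Let $f^*=N(\theta^*;\cdot)$ minimize $L$ over $\mathcal F$, and let $u^*=A\bar f_T-b$. By (1) and convexity,
$$E(\bar f_T)=\phi(\bar f_T,u^*)-L(f^*)\le\frac1T\sum_t\big[\phi(f_t,u^*)-\phi(f^*,u_t)\big].$$

On $\mathcal C$, we can write $Af_s-b=N(\omega_s^*;\cdot)$ with $\omega_s^*\in S$, and $u^*$ is the average of these $T$ networks. Put $\omega^*=\frac1T\sum_s\omega_s^*$ and $z^*=(\theta^*,\omega^*)\in S\times S$. By the definition of $r$,
$$f_t-f^*=\langle\nabla N(\theta_t;\cdot),\theta_t-\theta^*\rangle-r(\theta_t,\theta^*;\cdot),$$
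$$u_t-u^*=\langle\nabla N(\omega_t;\cdot),\omega_t-\omega^*\rangle-\frac1T\sum_sr(\omega_t,\omega_s^*;\cdot).$$

Let $\bar g_t$ be the conditional mean of $g_t$ given the past. The functions $u_t+\alpha f_t$ and $u_t+b-f_t$ are bounded in size by $M$. Convexity in $f$ and concavity in $u$ therefore give
$$\begin{aligned}\phi(f_t,u^*)-\phi(f^*,u_t)&\le\mathbb E_X\big[(u_t+\alpha f_t)(f_t-f^*)+(u_t+b-f_t)(u_t-u^*)\big]\\&\le\langle\bar g_t,z_t-z^*\rangle+2\kappa.\end{aligned}\tag{14}$$
Projection is nonexpansive and $\|g_t\|\le K(X^t)$, so
$$\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-2\eta\langle g_t,z_t-z^*\rangle+\eta^2K(X^t)^2.\tag{15}$$

Put $\xi_t=\bar g_t-g_t$ and sum over $t$. Every point of $S\times S$ lies within $\sqrt2R$ of $z_1$, so
$$TE_+\le\frac{R^2}\eta+\frac\eta2\sum_tK(X^t)^2+2T\kappa+\Big|\sum_t\langle\xi_t,z_t-z_1\rangle\Big|+\sqrt2R\,\Big\|\sum_t\xi_t\Big\|.$$
The data-dependent point $z^*$ no longer appears, and the last two sums are martingales. Since $\|\xi_t\|_p\le2\|K\|_p$, (F2) bounds the $L^p$ norm of each of the last two terms by $2\sqrt2R\|K\|_p\sqrt{pT}$. ∎

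## Appendix B: 2-layer NNs with scalar inputs

The proof in [1] uses $\mathbb E\|W_j(0)\|^{-2}<\infty$, which requires $d\ge3$. The statement there does not restrict $d$, so we also prove (4) for $d=1$.

Put $\lambda=B^{1/2}m^{-1/4}$. If $\lambda>1/10$, then (4) follows from $E_+\le\bar M^2/a$. Otherwise let $I_\pm=\{j:\pm W_j(0)>2\lambda^2\}$, and let $J$ contain the remaining neurons. We may assume $|I_\pm|\ge m/4$. The complementary event has probability $O(1/m)$ and contributes $O(aB^2m^{-1/2})$.

Let $S'$ consist of those $W\in S$ for which $v_j(W_j-W_j(0))$ is constant on $I_+$ and constant on $I_-$. These constants have size at most $2B/\sqrt m=2\lambda^2$, so no gate in $I_\pm$ switches. Gradient steps and radial projection preserve this form, so all iterates lie in $S'$. As in A.1, $|r(W,W';x)|\le2B\sqrt{|J|/m}$ for $W,W'\in S'$.

It remains to approximate any $W\in S$ from $S'$. Define
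$$e_j^\pm=\sigma(\pm W_j)-\sigma(\pm W_j(0)),\qquad y_\pm=\sum_jv_je_j^\pm,\qquad n=\#\{j:|W_j(0)|\le\lambda\}+m\lambda^2.$$
At most $B^2/\lambda^2=m\lambda^2$ weights move by more than $\lambda$. Hence $e^\pm$ has at most $|I_\pm|+n$ nonzero entries.

Set $W_j'=W_j(0)\pm v_jy_\pm/(|I_\pm|+n)$ on $I_\pm$, and $W_j'=W_j(0)$ on $J$. By Cauchy–Schwarz,
$$\|W'-W(0)\|^2\le\|e^+\|^2+\|e^-\|^2\le\|W-W(0)\|^2.$$
Thus $W'\in S'$, and
$$|N(W';\pm1)-N(W;\pm1)|=\frac{|y_\pm|}{\sqrt m}\cdot\frac n{|I_\pm|+n}\le\frac{4Bn}m.$$
By homogeneity, the same bound holds for all $|x|\le1$.

In A.3, keep the functions $f^*,u^*$ but replace the weights $\theta^*,\omega_s^*$ by their approximants. Lemma 5.3 then holds with $\kappa$ replaced by $\bar M\big(2B\sqrt{|J|/m}+4Bn/m\big)$. Binomial moments give $\mathbb E|J|\le2m\lambda^2$ and $\|n\|_2\lesssim m\lambda$. This quantity therefore has expectation $O(aB^2\lambda)=O(aB^{5/2}m^{-1/4})$, and the proof in Section 5.2 applies. ∎

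## Appendix C: A comment on the printed constants

This appendix is not used in the proof of Theorem 4.1. Take $d=1$, and either a 2-layer NN or a multi-layer NN with $H=1$. A network is then determined by its values at $\pm1$. Let $m\to\infty$ with $1\le B\le m^{1/100}$.

The initial gradients $q_\pm=\nabla N(W(0);\pm1)$ involve disjoint neurons and are orthogonal. Outside an event of probability $\exp(-m^{\Omega(1)})$,
$$\|q_\pm\|=\nu+o(1),\qquad\varepsilon(\pm1)\le m^{-1/7},\tag{16}$$
where $\nu=2^{-1/2}$ for the 2-layer NN and $\nu=1$ otherwise. The first claim is Bernstein's inequality. The second is (13) in the multi-layer case. In the 2-layer case, it follows by counting switched gates with threshold $(B^2/m)^{1/3}$. The exceptional event is negligible in the expectations below, because $E\ge-L(f_1)$.

Under (16), any pair of values at distance $\varrho\le B/2$ from the initial pair is attained within distance $2\varrho$ of $W(0)$. Indeed, the change of output at $W(0)+\sum_\pm y_\pm q_\pm/\|q_\pm\|^2$ is $y$ plus an $o(1)$-Lipschitz function vanishing at $0$, so the contraction principle applies.

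**Example C.1 (The radius).** Let $B\to\infty$ through perfect squares, with $m=B^{100}$, $\alpha=\eta=B^{-3}$, $T=B^{9/2}$ and a small fixed $\delta$. Both (6) and (7) tend to zero.

Let $X_2$ be uniform on $\{\pm1\}$, let $X_1\in\{\pm\frac1{10}\}$ satisfy $\mathbb E[X_1\mid X_2]=10X_2/B$, and let $b(x)=x$. Assumptions 3 and 4 hold with fixed constants.

Outside a further event of probability $e^{-\Omega(B)}$, we have $N_0\le\sqrt B$. Then $\mathcal F$ realizes every pair of values of size at most $B/5$. In particular it contains $0$, every $Af-b$ with $f\in\mathcal F$, and the exact solution $x\mapsto Bx/10$. So Assumption 5 holds, and $\min_{\mathcal F}L\le\alpha B^2\to0$.

The derivations of (14) and (15) also apply with $f^*=u^*=0$, represented by a point $z^*$ with $\|z^*-z_1\|^2\lesssim B$. Here $\phi(f_t,0)-\phi(0,u_t)\ge-\frac12$, while $\kappa$ and $\eta K^2$ are $o(1)$. Taking expectations over the data gives
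$$\mathbb E\|z_t-z^*\|^2\lesssim B+\eta T\lesssim B^{3/2},\qquad\text{so}\qquad\mathbb E|\bar f_T(\pm1)|\lesssim B^{3/4}.$$
On the other hand,
$$L(f)\ge\tfrac12\big(1-\mathbb E[f(X_1)X_2]\big)^2\ge\tfrac12-\frac{5|f(1)-f(-1)|}B.$$
By Markov's inequality, both $E(\bar f_T)$ and $\mathbb E_{\rm init}E(\bar f_T)$ exceed $\frac14$ with probability tending to one. Thus neither (6) nor (7) is uniform in $B$.

**Example C.2 (The penalty, the logarithm and the normalization).** Let $B=1$, $T=m$ and $b=0$, and let $X_1=X_2$ be uniform on $\{\pm1\}$. This is the exogenous regression case included in [1, Appendix A]. Assumption 5 always holds, and
$$L(f)=\tfrac{1+\alpha}4\big(f(1)^2+f(-1)^2\big).$$

Suppose both initial outputs lie in $[\lambda,2\lambda]$, where $\lambda\ge2$ and $\eta\alpha\lambda\to\infty$. All networks in $\mathcal F$ then have values at least $\lambda/3$ at $\pm1$, so the length of every unprojected $\theta$-step diverges. By (16), uniformly in $t$,
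$$\theta_{t+1}=W(0)-q_{X_1^t}/\nu+o(1).$$
With probability tending to one, $\bar f_T$ therefore lowers each output by $\nu/2+o(1)$. The feasible point $W(0)-(q_++q_-)/\|q_++q_-\|$ lowers each by $\nu/\sqrt2+o(1)$. Hence $E(\bar f_T)\gtrsim\alpha\lambda$. This has three consequences.

1. **Large $\alpha$.** Take $\lambda=2$, $\alpha=\log^4m$ and $\eta=\log^{-2}m$. The initial outputs converge to independent nondegenerate Gaussians, so $E\gtrsim\log^4m$ with probability bounded below. Other initializations contribute at least $-o(1)$ to the mean, since $\bar f_T$ is within $O(m^{-1/7})$ of the network with averaged weights. For small fixed $\delta$, however, (6) and (7) are $O(\log^3m)$.

2. **Very small $\delta$.** In the multi-layer case, take $\alpha=1$, $\lambda=\log^{3/4}m$, $\eta=\log^{-1/2}m$ and $\delta=e^{-\log^2m}$. Given the hidden weights, the two initial outputs are independent Gaussians, with variances in $[1,4]$ on event (a) of A.2. So $E\gtrsim\log^{3/4}m$ with probability at least $e^{-O(\log^{3/2}m)}$. But (7) is $O(\log^{1/2}m)$, and is claimed outside probability $e^{-\Omega(\log^2m)}$.

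3. **Normalization.** Omitting $m^{-1/2}$ from $x_0$ multiplies the network by $\sqrt m$. With $\lambda=2$ and $\alpha=\eta=1$, the steps again diverge. The same argument gives $E\gtrsim m$ with probability bounded below, whereas (7) is $O(\log m)$.
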